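# Approximating the Optimizer of a Multiparametric Linear Program with Random Costs: Two Parameters versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate multiparametric linear programming controls the error in the objective. The resulting error in the optimizer involves a constant that depends on the constraint matrix and may be arbitrarily large. We ask whether this dependence survives a random perturbation of the costs. We assume that the variables of interest are bounded, that their costs are independent with bounded densities, and that the value function is Lipschitz in the right-hand side parameters. With $p=1$ or $p=2$ parameters, we show that interpolation on an expected number $O(\delta^{-p})$ of simplices approximates these components of the optimizer uniformly within $\delta$, whatever the size and conditioning of the program. The order is optimal. With $p\ge3$ parameters, no bound of this kind exists, even for programs with two variables. Under the same assumptions, we determine the typical error, uniform in the parameter, that an objective tolerance $\epsilon$ guarantees. Over the class of such programs, its order is $\epsilon^{1/4}$ for one parameter and $1/\log(1/\epsilon)$ for two, and it does not tend to zero for three or more.

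**Key Words.** Multiparametric programming, linear programming, error bounds, smoothed analysis, complexity analysis, Morse–Sard theorem.

## 1. Introduction

Explicit model predictive control replaces the online solution of a linear program by a table that returns an optimizer as a function of the right-hand side parameters (Ref. 1). Exact tables can be exponentially long even for one parameter (Ref. 2), so approximate tables are of interest.

Filippi (Ref. 3) proposed to subdivide the parameter set into simplices and to interpolate the optimizers found at their vertices. The interpolant is feasible, and the subdivision stops when its objective error is at most $\epsilon$. A controller, however, applies components of the solution and not its value. Filippi therefore proved that the interpolant lies within $C\epsilon$ of the optimal set (Ref. 3, Corollary 4.1). Like other constants of Hoffman type (Ref. 4), $C$ depends on the constraint matrix. It is large as soon as one edge direction is almost orthogonal to the cost vector.

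Later approximation schemes also measure the error in the objective (Refs. 5–6). For the value function, bounds independent of the size of the program follow from the theory of polytope approximation (Refs. 7–8). For the optimizer, no such bound holds with fixed costs, as we recall in Section 6. The obstruction is a near tie in the objective, and one might expect a perturbation of the costs to remove it.

In this paper, we ask whether it does: after the costs are perturbed, can the optimizer be tabulated to accuracy $\delta$ with a number of entries that does not depend on the constraint matrix? The difficulty is that one perturbation must serve all parameter values at once.

Suppose that $k$ variables are to be tabulated, that each ranges over an interval of length $D$, and that their costs are independent with densities at most $\rho$. Suppose also that the value function is $L$-Lipschitz on the standard simplex. Put $\kappa=k\rho LD/\delta^2$. The answer depends on the number $p$ of parameters.

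| | $p=1$ | $p=2$ | $p\ge3$ |
|---|---|---|---|
| Expected number of entries needed for accuracy $\delta$ | $O(1+\sqrt\kappa)$ | $O(1+\kappa)$ | unbounded |
| Probability that, for some parameter, some $\epsilon$-optimal solution has error at least $\delta$ (for $\epsilon\le L/2$) | $O(\kappa\sqrt{\epsilon/L})$ | $O(\kappa/\log^2(L/\epsilon))$ | does not tend to $0$ with $\epsilon$ |

The upper bounds have absolute constants. The last column refers to the worst case over programs, for small $\delta$. For $k=1$, programs with two variables attain all the orders shown, with probabilities capped at one. In particular, with two parameters, an objective tolerance must be exponentially small in $1/\delta$ to guarantee accuracy $\delta$ on all programs. Yet an accurate table with $O(\delta^{-2})$ triangles exists on average.

Our perturbation model follows smoothed analysis (Ref. 9), in the bounded-density form of Beier and Vöcking (Ref. 10). Their isolation argument concerns a single discrete program; see Ref. 11 for recent results on $0/1$ polytopes. Theorem 4.1(i) below, which concerns a single parameter value, is an elementary argument of the same kind.

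The threshold between two and three parameters has a qualitative counterpart in real analysis. The Morse–Sard theorem holds for differences of convex functions in the plane, by a theorem of Landis (see Ref. 12). It fails in three dimensions, by constructions that go back to Whitney (Ref. 13). Pavlica and Zajíček (Ref. 14) related such questions to the directions of segments on a convex surface. These results describe null sets and do not bound the length of a table. We borrow Whitney's Cantor construction, and the finite total curvature of almost all level curves (Ref. 12). Packing estimates of the type of Lemma 4.1 appear in Ref. 15, Section 7.1, and we claim no novelty for that lemma. As far as we know, the bounds in the table above are new.

## 2. Multiparametric Linear Programming with Random Costs

We consider

$$(\mathrm{LP}_\theta)\qquad \max_x\{c^Tx: Ax\le b+F\theta\},$$

where $A\in\mathbb R^{m\times n}$ and $\theta$ ranges over $\Theta=\{\theta\in\mathbb R^p:\theta\ge0,\ \sum_i\theta_i\le1\}$. Any full-dimensional simplex can be brought to this form. The optimal value is $\phi(\theta,c)$, and $|\cdot|$ is the Euclidean norm. Let $J$ be the set of indices of the $k$ variables of interest. We assume the following throughout.

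- **(A1)** The costs $c_j$, $j\in J$, are independent. Each takes values in a compact interval $I_j$ and has density at most $\rho$. The other costs are fixed. We call $c$ admissible if $c_j\in I_j$ for all $j\in J$.
- **(A2)** The value $\phi(\theta,c)$ is finite for all $\theta\in\Theta$ and admissible $c$. For $j\in J$, all feasible values of $x_j$ lie in a fixed interval of length $D$.
- **(A3)** $|\phi(\theta,c)-\phi(\theta',c)|\le L\|\theta-\theta'\|_1$ for all $\theta,\theta'\in\Theta$ and admissible $c$.

In the proofs of the upper bounds, we translate the interval in (A2) to $[0,D]$. We also replace $(\mathrm{LP}_\theta)$ by

$$\max_{x,\theta'}\{c^Tx-L\|\theta-\theta'\|_1: Ax\le b+F\theta',\ \theta'\in\Theta\}.$$

With auxiliary variables, this is a program of the same form, and it satisfies (A2)–(A3) for all $\theta\in\mathbb R^p$. For $\theta\in\Theta$, it has the same value as $(\mathrm{LP}_\theta)$, and every feasible solution of $(\mathrm{LP}_\theta)$ remains feasible with the same objective. Thus we may assume that $\phi(\cdot,c)$ is concave on $\mathbb R^p$, with supergradients in $[-L,L]^p$.

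We shall often fix $j\in J$ and condition on all costs except $\gamma=c_j\in I=I_j$. We then write $\phi(\theta,\gamma)$, which is convex in $\gamma$. By (A1), a set of values of $\gamma$ has conditional probability at most $\rho$ times its measure.

**Proposition 2.1.** The interval $I$ splits into finitely many subintervals, on each of which $\phi(\theta,\gamma)=\alpha(\theta)+\gamma\xi(\theta)$ with $\alpha,\xi$ continuous and piecewise affine. If $\gamma$ is interior to a subinterval, then for every $\theta$, every optimizer has $x_j=\xi(\theta)$.

**Proof.** Each basic solution of the dual constraints $A^T\lambda=c$, $\lambda\ge0$ is feasible on an interval of values of $\gamma$, and is affine in $\gamma$ there. These intervals do not depend on $\theta$. Between consecutive endpoints, $\phi(\theta,\cdot)$ is a minimum of affine functions. It is also convex, so it is affine. The functions $\alpha$ and $\xi$ are linear combinations of $\phi(\cdot,\gamma)$ for two values of $\gamma$, so they are continuous and piecewise affine.

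An optimizer $x$ at $(\theta,\gamma)$ satisfies $\phi(\theta,\gamma')\ge\phi(\theta,\gamma)+(\gamma'-\gamma)x_j$ for all $\gamma'\in I$. Taking $\gamma'$ on both sides of $\gamma$ gives $x_j=\xi(\theta)$. □

Hence, with probability one, the optimal components $x_j^*(\theta)$, $j\in J$, are unique for all $\theta$, continuous, and piecewise affine.

A *table* is a finite family of convex sets covering $\Theta$, each carrying an affine map $\hat x$. The sets are its *entries*. The table is *$\delta$-accurate* if $|\hat x_j(\theta)-x_j^*(\theta)|\le\delta$ on every entry, for all $j\in J$. An *interpolation table* is one whose entries are nonoverlapping simplices, with $\hat x$ interpolating optimizers at the vertices. Such a map is feasible (Ref. 3, Proposition 3.2). Tables may depend on $c$. Our upper bounds use interpolation tables, and our lower bounds hold for all tables. Throughout,

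$$\kappa=k\rho LD/\delta^2.$$

## 3. Algorithm

For $S\subseteq\mathbb R^p$, define

$$\operatorname{osc}(S)=\max_{j\in J}\ \sup_{\theta,\theta'\in S}|x_j^*(\theta)-x_j^*(\theta')|,\qquad \operatorname{osc}(\emptyset)=0.$$

If every simplex of an interpolation table has oscillation at most $\delta$, then the table is $\delta$-accurate, since $\hat x_j$ is a convex combination of vertex values.

For $p=1$, we cut $\Theta$ so that the curve $(x_j^*(\theta))_{j\in J}$ is divided into arcs of length at most $\delta$.

For $p=2$, a *dyadic square* is a half-open square obtained from $Q_0=[0,1)^2$ by repeated division into four children. The following recursion builds a compressed quadtree (Ref. 16).

**Algorithm 3.1**

Input. A dyadic square $Q$.

Output. A partition of $Q$ into sets of oscillation at most $\delta$.

Step 1. If $\operatorname{osc}(Q)\le\delta$, then save $Q$ and return.

Step 2. Find a dyadic square $Q'\subseteq Q$ of smallest side such that $\operatorname{osc}(Q\setminus Q')\le\delta$. Save $Q\setminus Q'$.

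Step 3. Call Algorithm 3.1 on each child of $Q'$.

The oscillations can be computed, for instance, from an exact solution. We study the size of the output and make no claim about running time.

**Proposition 3.1.** With probability one, Algorithm 3.1 stops when started on $Q_0$. If it makes $N$ calls, it yields a $\delta$-accurate interpolation table with at most $12N$ entries.

**Proof.** In Step 2, the square $Q'=Q$ qualifies. By continuity, $Q$ contains two discs such that some $x_j^*$ differs by more than $\delta$ between any point of one and any point of the other. A very small square covers neither disc, so a smallest $Q'$ exists. By uniform continuity, all sufficiently small squares stop at Step 1.

Each saved set is a union of at most four rectangles. The closure of each rectangle meets $\Theta$ in a polygon with at most five vertices, which we split into at most three triangles. □

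## 4. Optimizer Error Bounding

Call a feasible $x$ *$\epsilon$-optimal* if $c^Tx\ge\phi(\theta,c)-\epsilon$. Let $E(\theta,\epsilon)$ be the largest value of $|x_j-x_j^*(\theta)|$ over $j\in J$ and all $\epsilon$-optimal $x$. It bounds the error at $\theta$ of every table produced by the algorithms of Ref. 3 with tolerance $\epsilon$. Define

$$\omega_1(u)=\sqrt u,\qquad \omega_2(u)=1/\log^2(1/u),\qquad \omega_p(u)=1\quad(p\ge3).$$

**Theorem 4.1.** Assume (A1)–(A3), and let $\delta>0$ and $0<\epsilon\le L/2$.

(i) For every $p$ and every fixed $\theta\in\Theta$, $\ \Pr\{E(\theta,\epsilon)\ge\delta\}\le8\kappa\epsilon/L$.

(ii) For $p\in\{1,2\}$ and an absolute constant $C_1$,

$$\Pr\Big\{\max_{\theta\in\Theta}E(\theta,\epsilon)\ge\delta\Big\}\le C_1\kappa\,\omega_p(\epsilon/L).$$

To prove the theorem, we need a packing lemma. Call a finite sequence $(y_i)$ in $\mathbb R^p$ *spread* if $|y_i-y_l|^2\ge|i-l|$ for all $i,l$. We include a proof to keep the paper self-contained (cf. Ref. 15).

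**Lemma 4.1.** Let a spread sequence of length $N$ lie in a cube of side $R\ge2$. If $p=1$, then $N\le R+1$. If $p=2$, then $N=O(R^2/\log^2R)$.

**Proof.** The case $p=1$ is immediate. Let $p=2$. For $N=16^\nu$, let $\sigma_\nu$ be the infimum, over spread sequences of length $N$, of $1/N$ times the area of the union of the discs of radius $\sqrt N$ centered at the $y_i$. Thus $\sigma_0=\pi$. We claim that

$$\sigma_\nu\ge2^{-10}\sum_{\mu<\nu}\sqrt{\sigma_\mu}.\tag{1}$$

Fix a spread sequence of length $N=16^\nu$, and put

$$d(y)=\min_i|y-y_i|,\qquad u(y)=\min_i\,(i+3|y-y_i|^2).$$

For all $i,l$, we have $l-i\le2|y-y_i|^2+2|y-y_l|^2$. It follows that

$$|u(y)-l|\le3|y-y_l|^2\quad\text{for all }l.$$

If $i$ attains $u(y)$ and $l$ attains $d(y)$, then $3|y-y_i|^2\le3d^2+l-i$, whence $|y-y_i|^2\le5d^2$. So $|\nabla u|\le6\sqrt5\,d$ almost everywhere.

Let $\mu<\nu$ and $q=16^\mu$. Split the indices into $N/(16q)$ blocks of $16q$ consecutive integers. For a block with midpoint $a$, define

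$$f=\max\{0,\ 8q-|u-a|-d^2\}.$$

The sets $\{f>0\}$ of different blocks are disjoint and lie in $\{d<\sqrt{8q}\}$. On them, $|\nabla f|\le16d$.

Take $q$ consecutive indices $l$ with $|l-a|\le q$. Within distance $\sqrt q$ of any of these points $y_l$, we have $f\ge8q-4q-q\ge q$. This region has area at least $q\sigma_\mu$. The planar Sobolev inequality $\|f\|_{L^2}\le\int|\nabla f|$ gives $\int|\nabla f|\ge q\sqrt{q\sigma_\mu}$. Summing over the blocks, we get

$$N\sqrt{\sigma_\mu}\le256\int_{\{d<\sqrt8\cdot4^\mu\}}d(y)\,4^{-\mu}\,dy.$$

Now sum over $\mu<\nu$. At each $y$, the integrands add up to less than $4$, and they vanish unless $d(y)<\sqrt N$. This proves (1).

By induction, (1) gives $\sigma_\nu\ge2^{-24}(\nu+1)^2$. For general $N$, apply this to the first $16^\nu$ points, where $16^\nu\le N<16^{\nu+1}$. We obtain $N\log^2N=O((R+2\sqrt N)^2)$. Since $N-1\le2R^2$, the right-hand side is $O(R^2)$. The assertion follows by considering separately $N\le R$ and $N>R$. □

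**Proof of Theorem 4.1.** Let $\tau=\delta/2$. If $E(\theta,\epsilon)\ge\delta$, then by convexity there are $j\in J$ and $t\in\tau\mathbb Z$, with $0\le t\le D-\tau$, such that both $x_j=t$ and $x_j=t+\tau$ occur among the $\epsilon$-optimal solutions. There are at most $kD/\tau$ pairs $(j,t)$. Fix one, condition on the other costs, and say that such a $\gamma$ is *bad at* $\theta$.

Let $\gamma$ be bad at $\theta$ and $\gamma'<\gamma$ be bad at $\theta'$. Let $g$ and $g'$ be supergradients of $\phi(\cdot,\gamma)$ at $\theta$ and of $\phi(\cdot,\gamma')$ at $\theta'$. Evaluate with cost $\gamma'$ an $\epsilon$-optimal solution at $(\theta,\gamma)$ having $x_j=t$. Evaluate with cost $\gamma$ an $\epsilon$-optimal solution at $(\theta',\gamma')$ having $x_j=t+\tau$. This gives

$$\phi(\theta,\gamma)-\epsilon-(\gamma-\gamma')t\le\phi(\theta,\gamma')\le\phi(\theta',\gamma')+g'^T(\theta-\theta'),$$

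$$\phi(\theta',\gamma')-\epsilon+(\gamma-\gamma')(t+\tau)\le\phi(\theta',\gamma)\le\phi(\theta,\gamma)+g^T(\theta'-\theta).$$

Adding, we obtain

$$\tau(\gamma-\gamma')\le2\epsilon+(g'-g)^T(\theta-\theta').\tag{2}$$

With $\theta=\theta'$, inequality (2) shows that the values bad at $\theta$ lie in an interval of length $2\epsilon/\tau$. The union bound gives (i).

For (ii), use Minty's change of variables $w=\theta-g/L\in[-1,2]^p$. The last term in (2) is at most $L|w-w'|^2/4$. Among the values that are bad at some $\theta\in\Theta$, choose a maximal family $\gamma_1<\dots<\gamma_N$ with gaps at least $4\epsilon/\tau$. The set of all bad values then has measure at most $8N\epsilon/\tau$. By (2), the associated points satisfy

$$|w_i-w_l|^2\ge8\epsilon|i-l|/L.$$

So the points $w_i\sqrt{L/(8\epsilon)}$ form a spread sequence in a cube of side $2\sqrt{L/\epsilon}$. Lemma 4.1 gives $N=O((L/\epsilon)\,\omega_p(\epsilon/L))$, and the union bound gives (ii). □

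By part (i) and Fubini's theorem, for every $p$, a table of $\epsilon$-optimal solutions has error at most $\delta$ outside a subset of $\Theta$ of expected relative volume at most $8\kappa\epsilon/L$. The negative results of Section 6 thus concern uniform accuracy.

## 5. Complexity Analysis

**Theorem 5.1.** Assume (A1)–(A3), and let $\delta>0$. The constructions of Section 3 give a $\delta$-accurate interpolation table whose expected number of entries is at most

(i) $1+\sqrt{2\kappa}$, if $p=1$;

(ii) $C_2(1+\kappa)$, if $p=2$, where $C_2$ is an absolute constant.

The proof rests on two estimates. The first bounds the mean square slope of the optimizer, although no bound on its maximum slope is available. It is an area argument for monotone maps (cf. Ref. 17).

**Lemma 5.1.** For every $j\in J$ and every line parallel to the $i$th coordinate axis,

$$\mathbb E\int\Big(\frac{\partial x_j^*}{\partial\theta_i}\Big)^2d\theta_i\le2\rho LD.$$

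**Proof.** Condition on the other costs and write $s=\theta_i$. By Proposition 2.1, the strip $\mathbb R\times I$ splits into finitely many rectangles, on each of which $\phi(s,\gamma)$ is affine in each variable separately. On such a rectangle, the mixed derivative is a constant $\beta=\partial x_j^*/\partial s$. The gradient map $(s,\gamma)\mapsto(\phi_s,\phi_\gamma)$ has Jacobian determinant $-\beta^2$ there, and its values lie in $[-L,L]\times[0,D]$.

This map is injective on the union of the open rectangles with $\beta\ne0$. Indeed, suppose that two distinct points of this union have the same gradient. After a linear function is subtracted, both are saddle points of a concave-convex function. The saddle points of such a function form a convex set. Hence the gradient vanishes along a segment inside a rectangle with $\beta\ne0$, which is impossible.

Comparing areas gives $\iint\beta^2\,ds\,d\gamma\le2LD$. Now use the density bound. □

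For $p=2$, this is not enough, because a function with a small Dirichlet integral can have many narrow peaks. The second estimate counts the peaks. From now on, let $p=2$, $\tau=\delta/4$, and $W=(-1,2)^2$. Fix $j$, condition on the other costs, and define

$$\psi(\theta,t)=\min_{\gamma'\in I}\,[\phi(\theta,\gamma')-\gamma't],\qquad v_t(\theta)=\frac{\psi(\theta,t)-\psi(\theta,t+\tau)}{\tau},$$

where $v_t$ is considered for $t\in\tau\mathbb Z$ with $0\le t\le D-\tau$. These functions do not depend on $\gamma$.

By Proposition 2.1, the minimum can be taken over finitely many $\gamma'$. So $\psi(\cdot,t)$ is concave and piecewise affine, with partial derivatives bounded by $L$.

Let $\gamma$ be interior to a subinterval of Proposition 2.1. The concave function $t\mapsto\psi(\theta,t)+\gamma t$ is at most $\phi(\theta,\gamma)$. Equality holds exactly when $\gamma$ attains the minimum defining $\psi$, that is, when $t=x_j^*(\theta)$. Therefore

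$$x_j^*(\theta)\le t\ \Rightarrow\ v_t(\theta)>\gamma,\qquad x_j^*(\theta)\ge t+\tau\ \Rightarrow\ v_t(\theta)<\gamma.\tag{3}$$

An *island* is a connected component of some set $\{v_t>\gamma\}$ or $\{v_t<\gamma\}$ that meets $Q_0$ and has diameter at most $1/2$.

**Lemma 5.2.** The expected number of islands, over all $j$ and $t$, is at most $64\kappa$.

**Proof.** Fix $j$ and $t$. Triangulate the closure of $W$ so that $\psi(\cdot,t)$ and $\psi(\cdot,t+\tau)$ are affine on each triangle. Discard the finitely many $\gamma$ that are values of $v_t$ at vertices. The level set $\{v_t=\gamma\}$ in $W$ then consists of disjoint polygonal curves. The outer boundary of an island is a closed one, and distinct islands have distinct outer boundaries. The absolute turning angles of each closed curve add up to at least $2\pi$.

Corners occur only on interior edges $e$ of the triangulation. In tangential and normal coordinates, write the gradients of $v_t$ on the two sides of $e$ as $(a,a')$ and $(a,a'')$. The edge is crossed for an interval of levels of length $|a|\,|e|$, where $|e|$ is the length of $e$. If $a\ne0$, the turning angle at the crossing is

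$$|\arctan(a'/a)-\arctan(a''/a)|\le|a'-a''|/|a|.$$

Hence the integral over $\gamma$ of the number of islands is at most

$$\frac1{2\pi}\sum_e|e|\,|a'-a''|.\tag{4}$$

For a concave piecewise affine function, all jumps of the normal derivative have the same sign. By the divergence theorem, their sum, weighted by edge length, equals the absolute value of the flux of the gradient through $\partial W$. For each of $\psi(\cdot,t)$ and $\psi(\cdot,t+\tau)$, this is at most $12L$. So (4) is at most $24L/(2\pi\tau)\le4L/\tau$. Multiply by $\rho$ and by the number of pairs $(j,t)$, which is at most $kD/\tau$. □

For a dyadic square $Q$ of side $h$, let $3Q\subseteq[-1,2]^2$ be the concentric square of side $3h$. Call $Q$ *steep* if

$$\int_{3Q}|\nabla x_j^*|\ge\tau h/13\quad\text{for some }j\in J.$$

**Lemma 5.3.** The expected number of steep squares, of all sizes together, is $O(\kappa)$.

**Proof.** Fix $j$ and put $G=|\nabla x_j^*|$. The points where $G\le\tau/(234h)$ contribute at most $\tau h/26$ to $\int_{3Q}G$. So, if $Q$ is steep for $j$, the remaining points contribute at least $\tau h/26$. Almost every point lies in at most nine squares $3Q$ of a given size. Summing over the dyadic values of $h$, the number of squares that are steep for $j$ is at most

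$$\frac{234}{\tau}\int_WG\sum_{h>\tau/(234G)}\frac1h\ \le\ \frac{2\cdot234^2}{\tau^2}\int_WG^2.$$

Lemma 5.1 gives $\mathbb E\int_WG^2\le12\rho LD$. Sum over $j$. □

We now *mark* two kinds of dyadic squares:

- the four children of every steep square;
- for every island, of diameter $d$ say, the at most four dyadic squares that meet it and have side in $[d,2d)$.

By Lemmas 5.2 and 5.3, the expected number of marked squares is $O(\kappa)$.

**Lemma 5.4.** Let $Q$ be a dyadic square. Let $S$ be the set of its points that lie in no marked square strictly contained in $Q$. Then $\operatorname{osc}(S)\le\delta$.

**Proof.** Let $h$ be the side of $Q$. Suppose that $x_j^*(\theta^+)-x_j^*(\theta^-)>4\tau$ for some $j$ and $\theta^\pm\in S$. Choose $t\in\tau\mathbb Z$ with

$$x_j^*(\theta^-)\le t,\qquad x_j^*(\theta^+)\ge t+3\tau.$$

By (3), $\theta^-$ lies in a component $U^-$ of $\{v_t>\gamma\}$, and $\theta^+$ lies in a component $U^+$ of $\{v_{t+2\tau}<\gamma\}$. Again by (3),

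$$x_j^*<t+\tau\ \text{ on }U^-,\qquad x_j^*>t+2\tau\ \text{ on }U^+.\tag{5}$$

If $U^\pm$ had diameter at most $h/2$, it would be an island, and $\theta^\pm$ would lie in a marked square of side less than $h$. So both diameters exceed $h/2$. Each $U^\pm$ therefore contains a path inside $3Q$ from $\theta^\pm$ to a point at distance $h/4$. The projection of this path on one of the axes has length at least $h/6$.

Let $T=\int_{3Q}|\nabla x_j^*|$. By Fubini's theorem, each path meets an axis-parallel chord of $3Q$ along which $x_j^*$ has variation at most $6T/h$. If the two chords are parallel, join them by a perpendicular chord with variation at most $T/(3h)$. Then (5) gives $\tau\le13T/h$. So $Q$ is steep, its children are marked, and $S$ is empty. This is a contradiction. □

**Proof of Theorem 5.1.** For $p=1$, Lemma 5.1 and the Cauchy–Schwarz inequality bound the expected length of the curve $(x_j^*(\theta))_{j\in J}$ by $\sqrt{2k\rho LD}$. This gives (i).

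For $p=2$, let $s(Q)$ be the number of marked squares strictly contained in $Q$. It is finite with probability one. We show by induction on $s(Q)$ that a call on $Q$, together with its recursive calls, executes Step 2 at most $\max\{0,2s(Q)-1\}$ times.

If $s(Q)=0$, Lemma 5.4 shows that the call stops at Step 1. Suppose that Step 2 is reached, so that $s(Q)\ge1$, and let $Q_1,\dots,Q_4$ be the children of $Q'$. Clearly $\sum_is(Q_i)\le s(Q)$. Moreover, $s(Q_i)<s(Q)$ for each $i$. Otherwise, $Q_i$ would contain all the marked squares counted by $s(Q)$. Lemma 5.4 would then give $\operatorname{osc}(Q\setminus Q_i)\le\delta$, contradicting the minimality of $Q'$.

According as none, one, or several of the $s(Q_i)$ are positive, the number of executions is at most $1$, $2s(Q)-2$, or $2s(Q)-1$. This completes the induction.

Thus Algorithm 3.1 makes at most $1+8s(Q_0)$ calls. Since $\mathbb E\,s(Q_0)=O(\kappa)$, part (ii) follows from Proposition 3.1. □

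## 6. Worst-Case Instances

All our lower bounds come from one family of programs with two variables. Fix $L>0$, $\tau\in(0,1]$, a finite set of *sites* $Z\subset\Theta$, and a real *label* $a_z$ for each site. Consider

$$\begin{aligned}\max\quad&\gamma x_1+x_2,\\ \text{s.t.}\quad&-1\le x_1\le2,\\ &sx_1+x_2\le\tfrac12s^2+\tfrac12L|z|^2-Lz^T\theta,\qquad z\in Z,\ \ s\in(a_z+\tau\mathbb Z)\cap[-2,3].\end{aligned}\tag{6}$$

Let $J=\{1\}$, and let $\gamma$ be uniform on $[0,1]$. Then (A1)–(A3) hold with $k=\rho=1$, $D=3$, and the given $L$. Thus $\kappa=3L/\delta^2$.

**Proposition 6.1.** Suppose that

$$\tau|a_z-a_{z'}|\le L|z-z'|^2\quad\text{for all }z,z'\in Z.\tag{7}$$

Let $\theta=z\in Z$, $s\in a_z+\tau\mathbb Z$, and $s<\gamma<s+\tau$. Then $x_1^*=s+\tau/2$. If $s\ge0$, there is also a feasible solution with $x_1=s-\tau/2$ and objective error $\tau(\gamma-s)$.

**Proof.** For $x_1\in[-1,2]$, the constraints on $x_2$ read

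$$2x_2\le-L|\theta|^2-x_1^2+\min_{z'\in Z}\big[L|\theta-z'|^2+\operatorname{dist}^2(x_1,a_{z'}+\tau\mathbb Z)\big].$$

The squared distance is $\tau$-Lipschitz in the label. By (7), at $\theta=z$ the minimum is attained by $z'=z$ for all $x_1$. After $x_2$ is eliminated, the objective has slope $\gamma-s'$ on $[s'-\tau/2,s'+\tau/2]\cap[-1,2]$, for each $s'\in a_z+\tau\mathbb Z$. Both assertions follow. □

Call two parameter values *separated* if $x_1^*$ takes the same value at both, and differs from it by more than $2\delta$ somewhere on the segment joining them. No entry of a $\delta$-accurate table contains two separated points, because entries are convex and their maps are affine.

The family (6) shows first that randomness is needed in Theorem 5.1. Let $p=1$ and fix $\gamma$. Take any number of sites, with labels alternately slightly above and slightly below $\gamma$. Then (7) holds, and $x_1^*$ alternates between two values almost $\tau$ apart. With $\tau=3\delta$, the number of entries needed is unbounded. For $p\ge3$, a comparable obstruction can be built for almost all $\gamma$ at once.

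**Theorem 6.1.** Let $L>0$ and $0<\delta\le1/5$.

(i) For every $p$, there is a program (6) for which, with probability one, every $\delta$-accurate table has at least $\eta_p(1+\kappa)^{p/2}$ entries. Here $\eta_p>0$ depends only on $p$.

(ii) Let $p\ge3$ and $\delta\le\sqrt L/540$. For every integer $\nu\ge1$, there is a program (6) with $O(100^\nu/\delta)$ constraints for which, with probability one, every $\delta$-accurate table has at least $2^\nu$ entries.

**Proof.** (i) Take $\tau=5\delta$, $h=\tau/\sqrt L$, and $Z=h\mathbb Z^p\cap\Theta$. Give label $0$ to the sites in $2h\mathbb Z^p$, which we call even, and label $\tau/2$ to the others. Then (7) holds.

For almost every $\gamma$, the value of $x_1^*$ is the same at all even sites, and differs from it by $\tau/2>2\delta$ at every other site. The segment joining two even sites contains a site that is not even: halve their difference repeatedly until it leaves $2h\mathbb Z^p$. So the even sites are pairwise separated. Their number is at least $\max\{1,1/(2ph)\}^p$, which gives (i).

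(ii) Choose 50 vectors in $\{0,1,2,3\}^3$, and assign each of the digits $0,\dots,24$ to two of them. With every sequence $q_0,\dots,q_{\nu-1}$ of chosen vectors, associate a *center* $y$ and an *index* $i$:

$$y=20\sum_r5^rq_r,\qquad i=\sum_r25^r\operatorname{digit}(q_r).$$

Put $N=25^\nu$. Each index in $\{0,\dots,N-1\}$ belongs to $2^\nu$ centers, and all centers lie in $[0,15\sqrt N]^3$. If two sequences last differ at position $r$, then $|y-y'|\ge5^{r+1}$ and $|i-i'|<25^{r+1}$. Hence, for distinct centers,

$$|y-y'|^2\ge|i-i'|+1.\tag{8}$$

For each ordered pair of distinct centers $y,y'$ with the same index $i$, add a *satellite* of $y$. It is the point of the segment $[y,y']$ at distance $1/4$ from $y$, and it has index $i+1$. There are now at most $100^\nu$ points.

For any two of these points, the indices differ by at most 16 times the squared distance. This is immediate among a center and its own satellites. Points attached to different centers $y,y'$ are at distance at least $|y-y'|/2$, so the claim follows from (8).

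Divide all points by $45\sqrt N$, and append zero coordinates, to obtain sites in $\Theta$. Take $\tau=3\delta$, and give each site the label $\tau/N$ times its index. Then

$$\tau|a_z-a_{z'}|\le16\cdot45^2\,\tau^2|z-z'|^2\le L|z-z'|^2,$$

so (7) holds.

For almost every $\gamma$, there are $i\in\{0,\dots,N-1\}$ and $s\in\tau i/N+\tau\mathbb Z$ with $s<\gamma<s+\tau/N$. By Proposition 6.1, $x_1^*=s+\tau/2$ at the centers of index $i$, and $x_1^*=s+\tau/N-\tau/2$ at their satellites. The difference is $\tau(1-1/N)>2\delta$. So these $2^\nu$ centers are pairwise separated. □

The optimizer of (6) depends only on the ratio of the two costs. Theorem 6.1 therefore persists if both costs are random, provided that the second is positive and that their ratio has a density supported in $[0,1]$.

**Theorem 6.2.** Let $p\ge1$, $0<\delta\le1$, and $0<\epsilon\le L/2$. There is a program (6) such that

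$$\Pr\Big\{\max_{\theta\in\Theta}E(\theta,\epsilon)\ge\delta\Big\}\ge\min\{1,\ \eta_p'\kappa\,\omega_p(\epsilon/L)\},$$

where $\eta_p'>0$ depends only on $p$.

**Proof.** Let $R=\sqrt{L/\epsilon}/p$, and let $y_0,\dots,y_{N-1}$ be a spread sequence in $[0,R]^p$. Take $\tau=\delta$, sites $z_i=y_i\sqrt{\epsilon/L}\in\Theta$, and labels $a_{z_i}=i\epsilon/\delta$. Then (7) holds.

By Proposition 6.1, $E(z_i,\epsilon)\ge\delta$ whenever

$$s<\gamma<s+\min\{\delta,\epsilon/\delta\}\quad\text{for some nonnegative }s\in a_{z_i}+\delta\mathbb Z.$$

These intervals cover a part of $[0,1]$ of measure at least $\min\{1,N\epsilon/\delta^2\}$. It remains to find a sequence for which $N$ is at least a constant times $(L/\epsilon)\,\omega_p(\epsilon/L)$.

For $p=1$, take $y_i=i$ and $N=\lfloor R\rfloor+1$.

For $p=2$, start from a single point. At stage $\nu$, place four translates of the previous configuration in the corners of a square, with gaps $2^\nu$ between them, and concatenate the four sequences. The result is spread, has length $4^\nu$, and lies in a square of side $\nu2^\nu$. Take the largest $\nu\ge0$ with $\nu2^\nu\le R$.

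For $p\ge3$, keep one center of each index in the proof of Theorem 6.1(ii). By (8), this gives a spread sequence of length $25^\nu$ in a cube of side $15\cdot5^\nu$. Take the largest $\nu$ that fits, or a single point if none does. □

Theorem 6.2 shows that Theorem 4.1(ii) is sharp as a statement about all $\epsilon$-optimal solutions, which is also the generality in which the error bound of Ref. 3 is proved. It does not assert that a particular subdivision rule returns the worst such solution.

## 7. Conclusions

Under (A1)–(A3), a random perturbation of the costs frees the uniform approximation of the optimizer from the size and conditioning of the program exactly when there are at most two parameters. For one or two parameters, we determined the worst-case order in $\delta$ of the expected table length. We also determined the optimizer error that an objective tolerance guarantees. For three or more parameters, bounds of this kind hold only if a set of small volume is excluded.

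Two issues remain open. Our lower bounds use one variable of interest, so the dependence on $k$ may not be optimal. Also, Algorithm 3.1 needs the oscillation of the optimizer over a region. We do not know whether a table of the same size can be found by solving a comparable number of linear programs.
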